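# The Exact Error of Large-scale Least Squares under Adaptive Sampling and Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic gradient methods for least squares store little and read one sample at a time. We determine how accurate any such method can be, even if it chooses each sample using everything it remembers. We assume an $n\times d$ design with i.i.d. standardized sub-Gaussian entries, $n$ proportional to $d$, labels independent of the design with bounded empirical fourth moment, and $T=O(d)$ reads. For every algorithm with $o(d^2)$ bits of memory, the relative squared error is asymptotically at least the probability that an explicit random word is not a subsequence of the sequence of rows read. For every order independent of the design, an algorithm with $O(d)$ registers comes arbitrarily close to this bound. Hence adaptive sampling gains nothing in this setting, and for $\pm1$ labels the cyclic order is optimal. For ordinary least squares with $\lim n/d>1$, the optimal relative error under sampling with replacement is $\exp(-(1-d/n)T/n)$.

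**Categories and Subject Descriptors:** G.1.6 [Optimization]: Least squares methods; F.2.3 [Tradeoffs among Complexity Measures]

**General Terms:** Algorithms, Theory

**Keywords:** Stochastic optimization, adaptive sampling, time-space tradeoffs

## 1. INTRODUCTION

Given a design $X\in\mathbb R^{n\times d}$ with rows $x_i$ and labels $y\in\mathbb R^n$, the least squares problem asks for

$$w^*=\arg\min_w\ \|y-Xw\|^2+\lambda d\,\|w\|^2,\qquad \lambda\ge0,\tag{1}$$

with ties broken by minimum norm. Recursive least squares finds $w^*$ in one pass but stores a $d\times d$ matrix. Stochastic gradient descent (SGD) stores one vector.

Mu, Ding, Zhou and Tao [14] tried to close this gap. Their Constrained SGD (CSGD) projects each iterate onto a hyperplane given by the running mean of the data. They report behavior close to a second order method when rows are drawn repeatedly from a fixed dataset. Their work raises the question of how well an algorithm with small memory can possibly do when it revisits a dataset, and whether a better choice of rows would help.

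Published lower bounds restrict either the update or the access to the data. Sharp bounds hold for gradient and first order oracle methods [6, 18, 21], and for the SGD update under arbitrary permutations [7]. Memory lower bounds allow any update, but those for regression concern a stream in a prescribed order [9, 17, 20]. The strongest for Gaussian data [17] shows that one pass with $O(d^2)$ bits needs $\Omega(d\log(1/\epsilon))$ noiseless samples. Time-space tradeoffs for linear algebra [1] allow random access, but concern exact answers and lose constant factors. None of these says what importance sampling [15] or data-dependent ordering [12] can achieve together with the best update rule.

In this paper, we answer the question for random designs, with $T=O(d)$ reads and labels independent of $X$. Write the indices of the rows read as a sequence $\sigma$. Let $Q(\sigma)$ be the probability that a random word, defined in Section 2.1, is not a subsequence of $\sigma$. We prove the following.

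- Every algorithm with $o(d^2)$ bits has relative squared error at least $Q(\sigma)-o(1)$, where $\sigma$ is the sequence it actually reads. The choice of rows may be fully adaptive, and computation is unrestricted.
- If $\sigma$ is independent of $X$, the bound is attained to any fixed accuracy with $O(d)$ registers and $O(d)$ operations per read.
- For $\pm1$ labels, no sampling rule beats the cyclic order. The optimal errors for cycling, reshuffling and sampling with replacement have explicit formulas.

The memory condition is nearly sharp, since $O(d^2\log d)$ bits suffice to store the data accurately. When the labels contain an unknown linear signal, we obtain a lower bound only (Section 5.1).

The usual reduction to communication complexity needs a fixed partition of the rows among players, and adaptive sampling provides none. Theorem 3.2 replaces that reduction. Several other ingredients are known. Cutting a computation into segments and grouping inputs by the segments that read them comes from branching programs [4]. Our induction resembles pointer chasing [16], and isolating a small block of rows resembles [8]. Path expansions are standard for random matrices and message passing [3, 10], and our algorithm stores one table entry per sample as in [19].

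**Notations.** Limits are as $d\to\infty$, and $C$ is a constant independent of $d$. We write $U\approx V$ if $\|U-V\|\to0$ in probability. For matrices, $\|\cdot\|$ is the operator norm. $X_{IJ}$ is a submatrix, $X_N$ consists of the rows in $N$, and $x_{iJ}$ is part of a row. $W_2$ is the quadratic Wasserstein distance.

All moments of $\|X\|/\sqrt d$ are bounded. The auxiliary vectors below are Gaussian or bounded by polynomials in this quantity, so for them $\approx$ also means convergence in mean square.

## 2. LAYERED STOCHASTIC GRADIENT

### 2.1 Model and algorithm

We assume throughout that:

- $n/d\to\alpha\in(0,\infty)$ and $T=O(d)$.
- The entries of $X$ are i.i.d. from a fixed sub-Gaussian law $\nu$ with mean 0 and variance 1.
- The labels are deterministic, with $\|y\|^2=n$ and $\sum_i y_i^4=O(n)$. Random labels independent of $X$ are handled by conditioning.

An *algorithm* has a finite memory and free access to $y$, a clock and a random seed. At step $t\le T$ it selects an index $\sigma_t$, reads $x_{\sigma_t}$, and updates its memory by any measurable rule. It computes its output $\hat w$ from its final memory.

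We allow the general target

$$w^*=f(H)X^Ty/d,\qquad H=X^TX/d,$$

where $f$ is continuous near $\Lambda=[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$ and not identically zero on $\Lambda$. Only the nonzero eigenvalues of $H$ matter. By the Bai–Yin theorem [2], the largest $\min(n,d)$ eigenvalues lie in any given neighborhood of $\Lambda$ with probability tending to 1. Problem (1) is the case $f(x)=1/(x+\lambda)$, where we require $\alpha\ne1$ if $\lambda=0$.

Let $U_k$ be the Chebyshev polynomials of the second kind. The polynomials

$$\phi_k(x)=U_{k-1}\Big(\frac{x-1-\alpha}{2\sqrt\alpha}\Big),\qquad k\ge1,$$

are orthonormal for the semicircle law on $\Lambda$. Write $f=\sum_kc_k\phi_k$ and $E_0=\alpha\sum_kc_k^2$.

The *random word* has length $\kappa$, with $\Pr(\kappa=k)$ proportional to $c_k^2$. Its letters are independent row indices. The first equals $i$ with probability $y_i^2/n$, and the others are uniform. Define

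$$Q(\sigma)=\Pr(\text{the random word is not a subsequence of }\sigma).\tag{2}$$

Our algorithm has constant parameters $K,L,R$ and $b_1,\dots,b_L$. Split the rows into $K$ nearly equal *cells*, and do the same for the columns. Split the $T$ steps into $R$ nearly equal *rounds*. The letter $F$ ranges over sets of cells.

**Algorithm 1** Layered Stochastic Gradient (LSG)

1. Set all vectors $z^{l,F}\in\mathbb R^d$, for $l\le L+1$, and all scalars $\theta_i^{l,F,J}$ to zero.
2. At the start of each round, copy every $z^{l,F}$ to $\bar z^{l,F}$.
3. On reading row $i$ of cell $I$, do the following for all $l\le L$, all $F\not\ni I$, and all column cells $J\notin F$:
$$\theta\leftarrow b_ly_i+x_i^T\bar z^{\,l+1,F\cup\{I,J\}},\qquad z_J^{l,F}\leftarrow z_J^{l,F}+\frac{\theta-\theta_i^{l,F,J}}{d}\,x_{iJ},\qquad \theta_i^{l,F,J}\leftarrow\theta.$$
4. Output $z^{1,\emptyset}$.

LSG uses $O(d)$ registers and $O(d)$ operations per read. On the event $\|X\|\le d$, all registers and all amplification factors of rounding errors are polynomial in $d$, because the depth $L$ is fixed. So $O(\log d)$ bits per register suffice.

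### 2.2 Path expansion

Consider the complete bipartite graph on rows and columns, with symmetric weight matrix $M_{ij}=M_{ji}=X_{ij}/\sqrt d$. Set

$$p_m=\sum \frac{y_{v_0}}{\sqrt d}\,M_{v_0v_1}\cdots M_{v_{m-1}v_m}\,e_{v_m},$$

where the sum is over self-avoiding paths starting at a row, and $e_v$ is a coordinate vector. In particular, $p_1=X^Ty/d$.

**THEOREM 2.1.** (Path expansion) *For every fixed $k$, $\ \phi_k(H)p_1\approx\alpha^{-(k-1)/2}p_{2k-1}$.*

PROOF. Let $m\ge1$. Multiplication by $M$ appends a step to each path in $p_m$. Steps to new vertices give $p_{m+1}$. A step back to $v_{m-1}$ squares the last edge. Replacing this square by its mean $1/d$ gives $(\beta_m+o(1))p_{m-1}$, where $\beta_m=1$ for odd $m$ and $\beta_m=\alpha$ for even $m$.

The remaining terms contain a centered square or close a cycle. Each is a product of independent centered factors, one per edge. Two such terms are uncorrelated unless they have the same edge set, and each edge set belongs to $O(1)$ terms. There are $O(d^m)$ terms for each $v_0$, each with second moment $O(y_{v_0}^2d^{-m-2})$. So the remainder has mean squared norm $O(1/d)$, and

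$$Mp_m\approx p_{m+1}+\beta_mp_{m-1}.\tag{3}$$

Together with $Mp_0=p_1$, this gives $Hp_{2k-1}\approx p_{2k+1}+(1+\alpha)p_{2k-1}+\alpha p_{2k-3}$, where $p_{-1}=0$. After rescaling, this is the Chebyshev recurrence. □

Call a path $i_1,j_1,\dots,i_k,j_k$, with $k\le L$, *separated* if its vertices lie in distinct cells. Its *term* is

$$b_kd^{-k}y_{i_1}X_{i_1j_1}X_{i_2j_1}X_{i_2j_2}\cdots X_{i_kj_k}\,e_{j_k},$$

and its *mass* is $(b_kd^{-k}y_{i_1})^2$. Distinct terms are orthogonal in mean square. So the sum over any deterministic family of paths has mean squared norm equal to the family's total mass. Let $q$ be the sum over all separated paths.

A path or word is *weakly ordered* if its rows $i_1,\dots,i_k$ are read in some rounds $r_1\le\dots\le r_k$. It is *strictly ordered* if these rounds can be chosen strictly increasing. Unrolling Algorithm 1 shows that LSG outputs the sum over strictly ordered separated paths.

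**PROPOSITION 2.2.** (Discretization) *For every $\epsilon>0$, the parameters can be chosen so that for large $d$:*

*(a) $\Pr(\|w^*-q\|>\epsilon)\le\epsilon$.*

*(b) For every sequence $\sigma$ of at most $T$ reads, the mass of the separated paths that are not weakly ordered is within $\epsilon$ of $E_0Q(\sigma)$. The same holds with "strictly" in place of "weakly".*

PROOF. Uniform approximation near $\Lambda$ changes both $w^*$ and $E_0Q(\sigma)$ arbitrarily little. So assume $f=\sum_{k\le L}c_k\phi_k$, and take $b_k=c_k\alpha^{-(k-1)/2}$. Paths that are not separated carry a fraction $O(L^2/K)$ of the mass. Theorem 2.1 now gives (a) for large $K$.

Sum masses over the columns. Up to a total error $O(L^2/K)+o(1)$, each word then has mass $E_0$ times its probability.

A strictly ordered word is a subsequence of $\sigma$, and a subsequence is weakly ordered. A word that is weakly but not strictly ordered has two consecutive letters read in a common round. A uniform letter is read in a given round with probability $O(1/R)$. For the first letter, Cauchy–Schwarz gives $O(R^{-1/2})$. These words therefore have total probability $O(LR^{-1/2})$, which proves (b) for large $R$. □

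## 3. A ONE-STEP COUPLING

This section shows that an algorithm which learns a vector $a$ late cannot predict $x_i^Ta$ without reading row $i$ again.

A *protocol* is a deterministic sequence of players who share a blackboard. Each player adaptively reads at most $\delta d$ rows, using unlimited memory, and then writes their indices and a message. There are $O(d)$ reads in total and at most $e^{\gamma d^2}$ possible blackboards, where $\delta,\gamma\to0$. Consecutive players are grouped into $R$ rounds, and $\Pi_r$ is the blackboard after round $r$.

An algorithm with $\gamma_0d^2=o(d^2)$ bits and a fixed seed gives a protocol. Take $\delta=\sqrt{\gamma_0}+d^{-1/2}$ and let each player write the memory state.

For each value $\pi$ of $\Pi_r$, there are indicator functions $\chi_{P,\pi}$ such that

$$\mathbf 1\{\Pi_r=\pi\}=\prod_{\text{players }P}\chi_{P,\pi}(\text{the rows that }\pi\text{ lists for }P).\tag{4}$$

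**LEMMA 3.1.** (Standard tools)

*(a) If a law $\mu$ on $\mathbb R^m$ has relative entropy $D$ with respect to $\nu^m$, then $W_2^2(\mu,\nu^m)\le C(D+\sqrt{mD})$.*

*(b) Let $B$ be a set of entries determined by $\Pi_r$. The law of $X_B$ given $\Pi_r$ and all other entries has expected relative entropy at most $\gamma d^2$ with respect to $\nu^B$.*

*(c) Suppose $\|a\|\le C$, and $a$ is within $o(1)$ of a vector whose largest coordinate is $o(1)$. For $x\sim\nu^m$, the law of $x^Ta$ is within $o(1)$ of $N(0,\|a\|^2)$ in $W_2$.*

PROOF. For $m=1$, (a) is the Bolley–Villani inequality for sub-Gaussian laws [5]. For general $m$, couple one coordinate at a time as in Marton [13], and apply the chain rule and Cauchy–Schwarz.

For (b), let $\psi_\pi$ be the probability of $\{\Pi_r=\pi\}$ given the entries outside $B(\pi)$. The expected relative entropy is $\sum_\pi\mathbb E[\psi_\pi\log(1/\psi_\pi)]$. By concavity, this is at most the entropy of $\Pi_r$.

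Part (c) follows from Lindeberg's theorem and equality of second moments. □

We say a random vector is *fresh given* a $\sigma$-field $\mathcal G$ if, on an extended probability space, it is $\approx\Sigma^{1/2}g$. Here $g$ is standard Gaussian and independent of $\mathcal G$. The matrix $\Sigma$ is diagonal and $\mathcal G$-measurable, and its entries, called the *variances*, are at most $C/d$. We use two consequences.

- A fresh vector has inner product $\approx0$ with every $\mathcal G$-measurable vector whose norm is bounded in probability.
- Take boundedly many vectors with $\mathcal G$-measurable variances. If each is fresh given $\mathcal G$ and the others, their concatenation is fresh given $\mathcal G$. This follows from convexity of $W_2^2$ and successive coupling.

Fix a block $B=I\times J$ with $|I|,|J|=\Theta(d)$. A vector $a\in\mathbb R^J$ is *hidden from $B$ at time $r$* if it is a sum of boundedly many vectors, each with these two properties:

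1. It is a function of $\Pi_r$ and the entries outside $B$.
2. It is fresh given $(\Pi_r,X_B,X_N)$ for every $\Pi_r$-measurable set $N$ of $o(d)$ rows.

Property 2 concerns all sequences of such sets. The convergence is therefore uniform over sets obeying any one size bound $o(d)$.

**THEOREM 3.2.** (One-step coupling) *Let $a$ be hidden from $B=I\times J$ at time $r$, with $\|a\|^2\approx v$ for a bounded $\Pi_r$-measurable $v$. A reader with unlimited memory knows $\Pi_r$ and all entries outside $B$. It uncovers rows of $X_B$ adaptively and then stops, leaving a set $A\subseteq I$ covered.*

*Then $X_{AJ}a/\sqrt d$ is fresh given the reader's knowledge, with variances $v/d$. Moreover, the $o(d)$ largest coordinates of $X_Ba/\sqrt d$ have norm $\approx0$.*

PROOF. Let the reader continue through $A$ in index order, so that every row is eventually uncovered. In this proof, $x_i$ means $x_{iJ}$.

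*Step 1: small groups with small neighborhoods.* Let $\delta'\to0$, with $\delta'\ge2\delta$. Given $\Pi_r$, merge consecutive players of the first $r$ rounds into $O(1/\delta')$ teams, each making at most $\delta'd$ reads.

Call a row *heavy* if more than $\delta'^{-1/2}$ teams read it. There are $o(d)$ heavy rows, and those in $I$ form one group. Classify the other rows of $I$ by the set of teams that read them, and cut the classes into groups of at most $\delta'd$ rows. The number of groups is at most $\Gamma=2^{O(1/\delta')}$. Choose $\delta'$ to decrease so slowly that $\Gamma\gamma\to0$.

For a group $G$, let $\mu_G$ be the law of $X_{GJ}$ given $\Pi_r$ and all other entries. If $G$ is not heavy, let $N_G$ consist of all rows read by the teams that read $G$. Then $|N_G|\le\sqrt{\delta'}\,d$. By (4), $\mu_G$ is determined by $\Pi_r$ and $X_{N_G}$.

*Step 2: coupling each row.* Let row $i$ lie in group $G$, and let $S_i\subseteq G$ be the rows of $G$ uncovered before $i$. Let $\mathcal E_i$ be generated by $\Pi_r$, the entries outside $G\times J$, the set $S_i$ and the rows in $S_i$. This contains the reader's knowledge just before it uncovers $i$, and it determines $a$.

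Each choice of the reader depends only on what it has already seen. So the law $\mu_i$ of $x_i$ given $\mathcal E_i$ is obtained by conditioning $\mu_G$ on the values of the rows in $S_i$. The chain rule within each group and Lemma 3.1(b) give

$$\sum_{i\in I}\mathbb E\,\mathrm{KL}(\mu_i\,\|\,\nu^J)\le\Gamma\gamma d^2=o(d^2).$$

Use an optimal coupling, chosen measurably from $\mu_i$, to construct $x_i'\sim\nu^J$ independent of $\mathcal E_i$. Put $\Delta_i=x_i-x_i'$. By Lemma 3.1(a) and Cauchy–Schwarz,

$$\sum_{i\in I}\mathbb E\|\Delta_i\|^2=o(d^2).\tag{5}$$

We claim that

$$\sum_{i\in I}\mathbb E(\Delta_i^Ta)^2=o(d).\tag{6}$$

The couplings do not depend on $a$, so it suffices to prove (6) for one summand of $a$. We may also replace that summand by zero when its norm exceeds a large constant, an event of vanishing probability. In Steps 3 and 4, $a$ denotes this bounded summand.

*Step 3: exceptional directions.* Let $\eta\to0$ slowly. Let $V_i$ be spanned by the top $\lfloor\eta d\rfloor$ eigenvectors of $\mathbb E[\Delta_i\Delta_i^T\mid\mathcal E_i]$. Writing $P_V$ for orthogonal projection, set

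$$s_i=\Delta_i^TP_{V_i}a,\qquad s_i'=\Delta_i^TP_{V_i^\perp}a,\qquad Z_i=\mathbb E[x_i'\Delta_i^T\mid\mathcal E_i]\,V_i.$$

The remaining eigenvalues are at most the trace divided by $\eta d$. Hence (5) gives $\sum_i\mathbb Es_i'^2=o(d)$.

The subspace $Z_i$ has dimension at most $\eta d$ and is a function of $\mu_i$. Suppose $i$ is not heavy. Given $(\Pi_r,X_B,X_{N_G})$, there are then at most $2^{\delta'd}$ candidates for $Z_i$, one for each possible $S_i$.

Since $a$ is hidden, $a\approx\Sigma^{1/2}g$ with $g$ independent of $\Sigma$ and of all these candidates. A Gaussian tail bound and a union bound give

$$\mathbb E\big[\|P_{Z_i}a\|^2;\ i\text{ not heavy}\big]\le C(\eta+\delta')+o(1),$$

uniformly in $i$. There are only $o(d)$ heavy rows, so

$$\sum_{i\in I}\mathbb E\|P_{Z_i}a\|^2=o(d).\tag{7}$$

*Step 4: conservation of the total square.* The vector $\xi_i=\mathbb E[x_i's_i\mid\mathcal E_i]$ lies in $Z_i$. Since $x_i'$ has identity covariance, $\|\xi_i\|^2\le\mathbb E[s_i^2\mid\mathcal E_i]$. Therefore

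$$\begin{aligned}\mathbb E[(x_i'^Ta+s_i)^2\mid\mathcal E_i]&=\|a\|^2+2a^T\xi_i+\mathbb E[s_i^2\mid\mathcal E_i]\\&\ge\|a\|^2+\tfrac12\mathbb E[s_i^2\mid\mathcal E_i]-2\|P_{Z_i}a\|^2.\end{aligned}\tag{8}$$

On the other hand, $a$ is fresh given $(\Pi_r,X_B)$. Each column of $X_B$ has squared norm $|I|$ up to an error of mean absolute value $O(\sqrt d)$. It follows that

$$\sum_{i\in I}\mathbb E(x_i^Ta)^2=\mathbb E\|X_Ba\|^2=|I|\,\mathbb E\|a\|^2+o(d).\tag{9}$$

This total does not depend on the reading order. Since $x_i'^Ta+s_i=x_i^Ta-s_i'$, the expected left sides of (8) have the same sum as (9), up to $o(d)$. With (7), this forces $\sum_i\mathbb Es_i^2=o(d)$, and (6) follows.

*Step 5: Gaussian approximation.* The original $a$ is close to a bounded sum of Gaussian vectors with variances $O(1/d)$. So Lemma 3.1(c) applies to it with probability tending to 1. Together with (6), this gives

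$$\sum_{i\in I}\mathbb E\,W_2^2\big(\mathrm{law}(x_i^Ta\mid\mathcal E_i),\,N(0,v)\big)=o(d).$$

By convexity, we may replace $\mathcal E_i$ by the reader's own knowledge just before it uncovers $i$.

Now couple the products $x_i^Ta$, in reading order, to variables $\sqrt v\,g_1,\sqrt v\,g_2,\dots$, with each $g_t$ standard normal and independent of the past. The expected total squared error is $o(d)$. The $g_t$ after the stopping time are independent of the reader's knowledge at that time, which proves the first assertion. The $o(d)$ largest values of $g_t^2$ sum to $o(d)$ in probability, which proves the second. □

## 4. ERROR ANALYSIS

### 4.1 Optimal error

We apply Theorem 3.2 once per layer to show that paths read out of order are unpredictable.

Fix a protocol. Let $\tau_t(i)$ be the last round up to $t$ in which row $i$ is read, or 0 if there is none. Put $h_t^{L+1,F}=0$. For $l\le L$, let $h_t^{l,F}\in\mathbb R^d$ vanish on the column cells in $F$. On every other column cell $J$, set

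$$(h_t^{l,F})_J=\frac1d\sum_{I\notin F}\sum_{i\in I}x_{iJ}\Big(b_ly_i\mathbf 1\{\tau_t(i)=0\}+x_i^Th_{\tau_t(i)}^{\,l+1,F\cup\{I,J\}}\Big).\tag{10}$$

This vector depends only on $\Pi_t$ and on entries whose row and column both lie outside the cells of $F$. Similarly, put $v_t^{L+1,F}=0$ and

$$v_t^{l,F}=\sum_{I,J\notin F}\frac{|J|}{d^2}\sum_{i\in I}\Big(b_l^2y_i^2\mathbf 1\{\tau_t(i)=0\}+v_{\tau_t(i)}^{\,l+1,F\cup\{I,J\}}\Big).\tag{11}$$

These numbers are bounded and determined by $\Pi_t$.

Recursion (10) matches the rows of a path backwards, always taking the latest available round. It keeps the path exactly when this matching fails. So $h_R^{1,\emptyset}$ is the sum over the separated paths that are not weakly ordered, and $v_R^{1,\emptyset}$ is their mass. Also, $h_0^{1,\emptyset}=q$.

For a pair of cells $(I,J)$, let $u_{IJ}$ and $u'_{IJ}$ be the contributions to (10) of the first and second terms in parentheses.

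**LEMMA 4.1.** (Unordered paths are hidden) *For all $l,F,t$, we have $\|h_t^{l,F}\|^2\approx v_t^{l,F}$. For every $\Pi_t$-measurable set $N$ of $o(d)$ rows, each of $u_{IJ}$ and $u'_{IJ}$ is fresh given*

$$\mathcal G=(\Pi_t,\ X_N,\ \text{all rows outside }I),$$

*with variances determined by $\Pi_t$.*

PROOF. We use downward induction on $l$, starting from the trivial case $l=L+1$. Write $F'=F\cup\{I,J\}$.

*The label term.* By (4), given $\mathcal G$, the rows of $I\setminus N$ that have never been read still have i.i.d. entries. The rows in $N$ contribute norm at most $C\|X\|\|y_N\|/d\approx0$. By Lemma 3.1(c), $u_{IJ}$ is fresh, with variance $d^{-2}b_l^2\sum_{i\in I}y_i^2\mathbf 1\{\tau_t(i)=0\}$ in each coordinate of $J$.

*The row products.* Write $u'_{IJ}=X_{IJ}^T\zeta/d$, where $\zeta_i=x_i^Th_{\tau_t(i)}^{l+1,F'}$. Fix $0\le r\le t$, and let $B$ consist of the rows $I$ and all columns outside $J$.

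By induction, $h_r^{l+1,F'}$ is hidden from $B$ at time $r$. Indeed, it uses no entries of the rows $I$. Each of its summands is fresh given all rows outside some cell other than $I$.

Apply Theorem 3.2 to the following reader. It runs the protocol from the end of round $r$ to the end of round $t$. It then uncovers all rows of $B$ except

$$A_r=\{i\in I\setminus N:\tau_t(i)=r\}.$$

This is a valid reader, because the protocol does not read $A_r$ in that interval. Its final knowledge includes $\mathcal G$, $X_{IJ}$, and every $\zeta_{A_{r'}}$ with $r'\ne r$.

Concatenate over $r$. We find that $\zeta_{I\setminus N}/\sqrt d$ is fresh given $(\mathcal G,X_{IJ})$, with variances $v_{\tau_t(i)}^{l+1,F'}/d$. The coordinates in $N$ are negligible by the last assertion of Theorem 3.2.

*The column products.* Let $Y=X_{I\setminus N,J}$. By Lemma 3.1(a) and (b), there is a matrix $Y'$ that has i.i.d. entries given $\mathcal G$ and satisfies $\mathbb E\|Y-Y'\|_F^2=o(d^2)$.

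Generate $Y'$ from $(\mathcal G,Y)$ using new randomness. Then $\zeta_{I\setminus N}/\sqrt d\approx\Sigma^{1/2}g$, with $g$ independent of $(\mathcal G,Y,Y')$. Since

$$\frac1d\,\mathbb E\|(Y-Y')^T\Sigma^{1/2}g\|^2\le\frac C{d^2}\,\mathbb E\|Y-Y'\|_F^2\to0,$$

we have $u'_{IJ}\approx Y'^T\Sigma^{1/2}g/\sqrt d$. Given $(\mathcal G,g)$, the last vector has i.i.d. coordinates, and $\|\Sigma^{1/2}g\|^2\approx\operatorname{tr}\Sigma$. By Lemma 3.1(c), $u'_{IJ}$ is fresh given $\mathcal G$, with variance $d^{-2}\sum_{i\in I}v_{\tau_t(i)}^{l+1,F'}$ in each coordinate of $J$.

*The norm.* The variances just found add up to (11). It remains to show that the cross terms vanish. Different column cells give disjoint supports. Also $u_{IJ}^Tu'_{IJ}\approx0$, because $\zeta/\sqrt d$ is fresh given $(\Pi_t,X_{IJ})$, which determines $u_{IJ}$.

Finally, let $a$ be $u_{I'J}$ or $u'_{I'J}$ with $I'\ne I$. By what we have just proved, $a$ is hidden from $I\times J$ at time $t$. Apply Theorem 3.2 to a reader that stops at once. Then $X_{IJ}a/\sqrt d$ is fresh given $\Pi_t$ and all entries outside $I\times J$. These determine the vector $\omega\in\mathbb R^I$ of expressions in parentheses in (10). Thus

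$$a^T(u_{IJ}+u'_{IJ})=\omega^TX_{IJ}a/d\approx0.\qquad\square$$

**THEOREM 4.2.** (Optimal error) *Under the assumptions of Section 2.1, $\|w^*\|^2\approx E_0$, and the following hold for every $\epsilon>0$.*

*(a) For every algorithm with $o(d^2)$ bits of memory, with adaptively chosen read sequence $\sigma$,*

$$\Pr\big(\|\hat w-w^*\|^2<E_0Q(\sigma)-\epsilon\big)\to0.$$

*(b) LSG has parameters such that, for every $\sigma$ independent of $X$,*

$$\limsup_d\ \Pr\big(\|\hat w-w^*\|^2>E_0Q(\sigma)+\epsilon\big)\le\epsilon.$$

PROOF. Choose parameters from Proposition 2.2 with tolerance $\epsilon'$. Lemma 4.1 at $t=0$ gives $\|q\|^2\approx v_0^{1,\emptyset}$, which is within $\epsilon'$ of $E_0$. Since $\epsilon'$ is arbitrary, $\|w^*\|^2\approx E_0$.

For (a), it suffices to treat any sequence of fixed seeds. Convert the algorithm to a protocol. We enlarge the protocol so that it also computes $z=q-h_R^{1,\emptyset}$, the sum over weakly ordered paths.

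At the end of each round, extra players reread that round's rows $L$ times. In successive sweeps they perform the updates of Algorithm 1 for $l=L,\dots,1$, using the current $z^{l+1,\cdot}$ instead of the copy. This produces $z$. Each extra player writes $O(d\log d)$ bits, and there are $O(1/\delta)$ of them, so we still have a protocol. The set of rows read in each round is unchanged, and hence so is $h=h_R^{1,\emptyset}$.

The final blackboard determines $\hat w$ and a rounded vector $\hat z\approx z$. By Lemma 4.1, $h$ is a bounded sum of vectors fresh given this blackboard. Its projection on the direction of $\hat w-\hat z$ is therefore $\approx0$. With errors tending to zero in probability,

$$\|\hat w-q\|=\|(\hat w-\hat z)-h\|+o(1)\ge\|h\|-o(1)=\sqrt{v_R^{1,\emptyset}}-o(1).\tag{12}$$

Proposition 2.2 gives $v_R^{1,\emptyset}\ge E_0Q(\sigma)-\epsilon'$. It also lets us replace $q$ by $w^*$ at a cost of $\epsilon'$, except with probability $\epsilon'$. Letting $\epsilon'\to0$ proves (a).

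For (b), condition on $\sigma$. The vector $q-\hat w$ is, up to rounding, the sum over a deterministic family of paths, namely those not strictly ordered. Its mean squared norm is thus at most $E_0Q(\sigma)+\epsilon'$. By (12), its squared norm is at least $E_0Q(\sigma)-2\epsilon'$ with probability tending to 1. Markov's inequality bounds the probability of exceeding $E_0Q(\sigma)+\sqrt{\epsilon'}$ by $3\sqrt{\epsilon'}+o(1)$. Proposition 2.2(a) finishes the proof for small $\epsilon'$. □

### 4.2 Sampling strategy

The function $Q$ does not involve $X$, so a sequence minimizing it can be chosen before any row is read. By Theorem 4.2, LSG on that sequence matches every adaptive algorithm with $o(d^2)$ bits, to any fixed accuracy. For $\pm1$ labels, we can identify the sequence.

**COROLLARY 4.3.** (Cycling is optimal) *Suppose also that $y_i=\pm1$ and $T/n\to p$. Over all algorithms with $o(d^2)$ bits and all adaptive sampling rules, the optimal limiting value of $\|\hat w-w^*\|^2/\|w^*\|^2$ is*

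$$\Pr(\upsilon_1+\dots+\upsilon_\kappa>p),$$

*where the $\upsilon_k$ are uniform on $[0,1]$ and independent of each other and of $\kappa$. LSG in cyclic order approaches this value.*

PROOF. Match the random word greedily from the left. From any position of $\sigma$, the next occurrences of different letters lie at different distances. So the wait for the next letter is at most $m$ with probability at most $m/n$. The cyclic sequence gives equality for all $m\le n$. It therefore minimizes $Q$, and its waits divided by $n$ converge to the $\upsilon_k$. □

The fact that cyclic strings have the most subsequences is known [11]. Theorem 4.2 turns it into a statement about optimization.

## 5. CASE STUDIES

The figures in this section come from the limiting formulas, not from simulation.

### 5.1 Optimization study

For problem (1), define $\rho\in(0,1)$ by

$$\sqrt\rho+\frac1{\sqrt\rho}=\frac{1+\alpha+\lambda}{\sqrt\alpha}.$$

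The generating function of the Chebyshev polynomials gives $c_k=\sqrt{\rho/\alpha}\,(-\sqrt\rho)^{k-1}$. Hence $\Pr(\kappa>k)=\rho^k$ and $E_0=\rho/(1-\rho)$. When $\lambda=0$, we have $\rho=\min(\alpha,1/\alpha)$.

**COROLLARY 5.1.** (Random orders) *For problem (1) under the assumptions of Section 2.1, with $T/n\to p$, the optimal limiting relative squared error with $o(d^2)$ bits is*

$$e^{-(1-\rho)p}\quad\text{under uniform sampling with replacement},$$

$$\Big(1-\frac{(1-\rho)(e^\rho-1)}{\rho}\Big)^p\quad\text{under independent reshuffling, for integer }p.$$

PROOF. Let $m$ be the number of letters of an infinite random word that are matched greedily. Then $\mathbb EQ(\sigma)=\mathbb E\rho^m$. With replacement, $m$ converges to a Poisson variable of mean $p$. With reshuffling, it converges to a sum of $p$ independent variables, each at least $k$ with probability $1/k!$. These give the two formulas.

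Two independent words of bounded length have disjoint letters with probability tending to 1. Their rescaled occurrence times are then asymptotically independent. So $\operatorname{Var}Q(\sigma)\to0$, and Theorem 4.2 applies. □

For $n=2d$, $\lambda=0$ and $\pm1$ labels, the optimal relative errors are:

| Sampling rule | 1 epoch | 2 epochs | 3 epochs |
|---|---|---|---|
| With replacement | 0.607 | 0.368 | 0.223 |
| Reshuffling | 0.351 | 0.123 | 0.043 |
| Cyclic, or the best adaptive rule | 0.351 | 0.106 | 0.031 |

Recursive least squares has error zero after one cyclic epoch.

The lower bound also applies to labels $y=Xw^\circ+\xi$ when $\alpha>1$, $\lambda=0$, and $(w^\circ,\xi)$ is independent of $X$. Here $\xi$, after scaling, must satisfy our label assumptions. Reveal $w^\circ$ and $\xi$ to the algorithm, and note that $w^*-w^\circ$ solves (1) with labels $\xi$. We do not claim that this bound is attained when $w^\circ$ is unknown.

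### 5.2 Classification extension

CSGD is designed for features with nonzero mean and an intercept, and [14] applies it to least squares classification. Our formulas extend to this form of the problem.

**PROPOSITION 5.2.** (Features with nonzero mean) *Let the features be $\mu+x_i$, for a known vector $\mu$, and add an unpenalized intercept to (1). If also $\sum_iy_i=0$, then Theorem 4.2 holds for the optimal slope, with the same $E_0$ and $Q$.*

PROOF. The fitted hyperplane passes through the mean point [14, Theorem 2.1]. So the slope solves (1) with $X$ replaced by $PX$, where $P=\mathrm{Id}-uu^T$ and $u=\mathbf 1/\sqrt n$. It suffices to show that this slope is $\approx w^*$.

We have $u^Tp_0=0$. Counting paths as in Theorem 2.1 gives $\mathbb E(u^Tp_{2m})^2=O(1/d)$ for $m\ge1$. By (3), $u^T(XX^T/d)^my/\sqrt d\approx0$ for every $m$. Inserting $P$ is therefore negligible for polynomial $f$, and uniform approximation handles $\lambda>0$.

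For $\lambda=0$, we also need the nonzero eigenvalues of $X^TPX/d$ to stay away from zero. If $\alpha<1$, this follows from interlacing. If $\alpha>1$, let $\beta$ be the squared length of the projection of $u$ on the column space of $X$. Then $X^TPX\succeq(1-\beta)X^TX$. The norm formula of Theorem 4.2, with labels $\mathbf 1$ and $f(x)=x^{-1/2}$, gives $\beta\approx1/\alpha<1$. □

Thus, for balanced $\pm1$ labels independent of the features, every finite precision version of CSGD with $o(d^2)$ bits obeys the lower bounds above. This holds for every learning rate and every sampling rule.

## 6. CONCLUSION

For i.i.d. designs with independent labels and $O(d)$ reads, the best accuracy available with subquadratic memory is set by the subsequences of the reading order. Linear memory comes arbitrarily close to it, and adaptive sampling cannot improve it. The constants in LSG grow quickly with the requested accuracy, and we have not tried to make them practical. We leave open the exact error under adaptive sampling when the labels contain an unknown signal, when the features are correlated, or when the number of epochs grows with $d$.
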